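# Entropic Risk-Sensitive Reinforcement Learning with Resets: Function Approximation at the Price of One-Step Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case guarantees for reinforcement learning with the entropic risk measure grow exponentially in $|\beta|H$, where $\beta$ is the risk parameter and $H$ is the horizon. We show that a learner who can reset to visited states pays only for the risk in a single transition. Let $\kappa$ be a known bound on the relative second moment of $e^{\beta V^*}$ under one transition. For known rewards, a transition class of eluder dimension $d_E$, and accuracy $\varepsilon\le 1/|\beta|$, our algorithm estimates the optimal value with $\tilde O(d_E^2H^3\kappa/(\beta\varepsilon)^2)$ simulator queries. This one budget covers any sequence of initial states.

The algorithm also returns $\varepsilon$-optimal policies if $\beta>0$, or if $\kappa$ bounds the same quantity for every policy. In the remaining risk-averse case it acts $\varepsilon$-optimally by querying during execution, at an extra factor $O(1+|\beta|H)$.

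For $|\beta|\ge1$ we prove three lower bounds. The rate of policy learning is optimal up to logarithms for linear mixture MDPs, when $2\le\kappa\le e^{|\beta|(H-1)}$ and $\varepsilon$ is small. Without resets, exponentially many episodes are needed already at $\kappa=2$. Finally, risk-averse learners cannot in general avoid queries during execution.

## 1 Introduction

Risk-sensitive reinforcement learning (RL) is meant for problems in which unlikely outcomes matter. Its classical objective (Howard & Matheson, 1972) is the entropic risk of the return $R$,
$$V_\beta=\frac1\beta\log\mathbb E e^{\beta R},$$
which is risk-seeking for $\beta>0$ and risk-averse for $\beta<0$.

Our starting point is the meta regret framework of [MRF], which brings function approximation to this objective. For linear mixture MDPs of dimension $d$ it gives regret $\frac{e^{|\beta|H}-1}{|\beta|}e^{|\beta|H^2}\tilde O(dH\sqrt K)$ over $K$ episodes. This removes the number of states, but for fixed $\beta$ it is informative only after exponentially many episodes. An exponential factor is necessary in the worst case, both online (Fei et al., 2020) and with a generative model (Mortensen & Talebi, 2025). It is therefore usually read as the price of risk sensitivity.

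An outcome can be unlikely for two reasons. It may need one very rare transition, or a long run of ordinary ones, as when a queue overflows. The standard lower bounds use the first kind. We show that the second kind is also exponentially costly online, but only polynomially costly for a learner who can return to a state and sample it again.

The natural approach is to resample transitions so as to follow the trajectory law tilted by $e^{\beta R}$. With function approximation this meets three obstacles. The tilt depends on the unknown optimal values. Optimistic estimates of those values can have exponentially large relative variance even when the true values do not. And the eluder dimension controls additive errors, while the objective needs relative accuracy over an exponential range. We address these with a Bellman backup that caps the relative second moment of its target.

**Our contributions.** Let $\kappa$ be a known bound on the one-step risk coefficient of Section 3.2, and let $\varepsilon\le1/|\beta|$.

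- We give a meta algorithm with resets and a condition that bounds its total number of queries (Theorem 1). Under the two function approximation assumptions of [MRF], the bound is $\tilde O(d_E^2H^3\kappa/(\beta\varepsilon)^2)$, with no covering number (Theorem 2).
- We obtain a polynomial bound when only each *single* regression target has small eluder dimension (Theorem 3). This covers linear MDPs, linear mixtures and their sums.
- For $|\beta|\ge1$, we show that the linear rate is optimal up to logarithms (Theorem 4), and that polynomial guarantees need resets (Theorem 5).
- We find an asymmetry. If only the coefficient of the optimal policy is bounded, a risk-seeking policy can be learned in advance. A risk-averse learner may need either the simulator during execution or exponentially many queries.

The results are statistical. We make no claim about running time.

**Notations.** We write $x=(s,a)$, $Pf(x)=\sum_{s'}P(s'\mid x)f(s')$ and $u\wedge\tau=\min\{u,\tau\}$. The symbol $\operatorname{opt}$ means $\max$ if $\beta>0$ and $\min$ if $\beta<0$. The relation $\lesssim$ hides universal constants. The notation $\tilde O$ also hides logarithms of the dimension, $H$, $\kappa$, $1/(|\beta|\varepsilon)$ and $1/\delta$, where $\delta$ is the failure probability.

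## 2 Related Work

Fei et al. (2020; 2021b) give regret bounds for tabular entropic RL, the latter through the exponential Bellman equation that we also use. Function approximation is treated by [MRF], Fei et al. (2021a), Chen et al. (2024) and Wang et al. (2025), with bounds exponential in $|\beta|H$. Essakine & Vernade (2026) obtain the tight exponential rate for tabular best policy identification. They observe that it is driven by the $\chi^2$-divergence between the tilted and nominal laws of a whole trajectory. Our coefficient is the one-step counterpart of that divergence. It is also the entropic analogue of the one-step variance used by Zanette & Brunskill (2019).

Mortensen & Talebi (2025) and Bahrami et al. (2026) study tabular discounted problems with a generative model, where every state-action pair can be sampled directly. We must instead find a few informative pairs, which may lie on exponentially unlikely trajectories. In robust RL, bounds in terms of the smallest transition probability (Shi & Chi, 2024) and hardness of online data collection (Lu et al., 2024) are known.

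Several of our ingredients have precedents. Resampling to reach rare events goes back to splitting (Kahn & Harris, 1951). Particle methods with relative variance linear in the horizon (Cérou et al., 2011) and with learned tilts (Ahamed et al., 2006; Guarniero et al., 2017) evaluate a given chain. Sampling only where the learner is uncertain follows Li et al. (2011), and risk-neutral planning with resets is studied by Yin et al. (2022) and Mhammedi et al. (2024). Guiding rollouts by upper and lower values is familiar from Markov games (Xie et al., 2020). Theorem 4 adapts the hypercube construction of Zhou et al. (2021).

## 3 Problem Formulation

### 3.1 Episodic MDP with resets

The state and action spaces $\mathcal S$ and $\mathcal A$ are finite, and their sizes enter none of our bounds. Rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ are known. The kernels $P_1,\dots,P_H$ are unknown. The initial state $s_1^k$ of episode $k$ may depend arbitrarily on the past.

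The learner may also make *queries*. A query $(h,s,a)$ is allowed if $s$ has already been observed at step $h$, in an episode or as the answer to an earlier query. It returns an independent draw from $P_h(\cdot\mid s,a)$. We measure cost by the total number of queries.

### 3.2 Value functions and the one-step risk coefficient

Policies are deterministic and Markov unless stated otherwise. Define
$$U_h^\pi(s)=\mathbb E^\pi\Big[e^{\beta\sum_{j\ge h}r_j}\,\Big|\,s_h=s\Big],\qquad V_h^\pi=\frac1\beta\log U_h^\pi .$$
A star denotes an optimal policy. We have $U_{H+1}^\pi=1$ and
$$U_h^\pi(s)=\big(e^{\beta r_h}P_hU_{h+1}^\pi\big)(s,\pi_h(s)),\qquad U_h^*(s)=\operatorname*{opt}_a\big(e^{\beta r_h}P_hU_{h+1}^*\big)(s,a).\tag{1}$$
A policy is $\varepsilon$-optimal at $s$ if $V_1^\pi(s)\ge V_1^*(s)-\varepsilon$.

The *tilted kernel* and the *one-step risk coefficient* of $\pi$ are
$$\tilde P_h^\pi(s'\mid x)=\frac{P_h(s'\mid x)\,U_{h+1}^\pi(s')}{P_hU_{h+1}^\pi(x)},\qquad \kappa_h^\pi(x)=\frac{P_h[(U_{h+1}^\pi)^2](x)}{[P_hU_{h+1}^\pi(x)]^2}.$$
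Thus $\kappa_h^\pi(x)-1$ is the $\chi^2$-divergence of $\tilde P_h^\pi(\cdot\mid x)$ from $P_h(\cdot\mid x)$. We set
$$\kappa^*=\max_{h,x}\kappa_h^{\pi^*}(x),\qquad \kappa^{\rm all}=\max_{\pi,h,x}\kappa_h^\pi(x).$$

The coefficient is at most the largest value of $U_{h+1}^\pi$ on the support divided by its mean. This gives the first three bounds below, and Jensen's inequality gives the fourth.

- Always, $\kappa^{\rm all}\le e^{|\beta|(H-1)}$.
- If all nonzero transition probabilities are at least $p$, then $\kappa^{\rm all}\le1/p$, for every $\beta$ and $H$.
- If $V_{h+1}^*$ varies by at most $\Phi$ among the successors of each pair, then $\kappa^*\le e^{|\beta|\Phi}$.
- If $V_{h+1}^*(s')$ is $\sigma$-sub-Gaussian under each transition, then $\kappa^*\le e^{2\beta^2\sigma^2}$.

### 3.3 Function approximation

A *target* is a function $g:\mathcal S\to[0,1]$. We use the two settings of [MRF], in normalized form.

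**Assumption 1.** For a known $\psi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^d$, we have $P_h(s'\mid x)=\psi(x,s')^\top\theta_h$ with $\|\theta_h\|_2\le\sqrt d$. Also, $\|\sum_{s'}\psi(x,s')g(s')\|_2\le\sqrt d$ for all $x$ and all targets $g$.

**Assumption 2.** Every $P_h$ belongs to a known closed set $\mathcal P$ of kernels.

Assumption 1 is a special case of Assumption 2. Let $\mathcal Z=\{(x,g)\mapsto Pg(x):P\in\mathcal P\}$. Up to scaling, this is the class whose eluder dimension appears in [MRF] and Ayoub et al. (2020). For a fixed target $g$ we also write $\mathcal Pg=\{x\mapsto Pg(x):P\in\mathcal P\}$. Appendix A recalls the eluder dimension $\dim_E$.

## 4 Algorithms

The inputs are $\varepsilon\in(0,1/|\beta|]$, $\delta\in(0,1)$ and $\kappa\ge1$. An update routine, specified below, supplies an integer $D$. Set
$$z=|\beta|\varepsilon,\quad \eta=\frac z{8H},\quad M=\frac\kappa\eta,\quad \alpha=\frac{\eta^2}\kappa,\quad L=\log\frac{3D}\delta,\quad B=\Big\lceil\frac{16L}\alpha\Big\rceil.$$
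Note that $M\alpha=\eta$ and $\kappa/M^2=\alpha$.

**Brackets.** The algorithm keeps closed confidence sets $\mathcal C_h$, initially $\mathcal P$, across all episodes. Starting from $\overline U_{H+1}=\underline U_{H+1}=1$, define
$$\overline G_h(x)=\max\big\{Pu(x):\ P\in\mathcal C_h,\ u=\overline U_{h+1}\wedge\tau,\ \tau\ge0,\ Pu^2(x)\le\kappa\,[Pu(x)]^2\big\},\tag{2}$$
$$\underline G_h(x)=\min\Big\{\overline G_h(x),\ \min_{P\in\mathcal C_h}P\underline U_{h+1}(x)\Big\},\tag{3}$$
$$\overline U_h(s)=\operatorname*{opt}_a(e^{\beta r_h}\overline G_h)(s,a),\qquad \underline U_h(s)=\operatorname*{opt}_a(e^{\beta r_h}\underline G_h)(s,a),\qquad \rho_h=\underline U_h/\overline U_h .$$
The maximum in (2) exists by compactness. It is positive because a constant $u$ is feasible. Hence $\rho_h\in(0,1]$.

The second-moment constraint in (2) is the cap. It preserves optimism when $\kappa^*\le\kappa$, and it stops optimism from resting on events that are too rare to sample.

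Let $Q_h^+$ and $Q_h^-$ be the larger and the smaller of $r_h+\beta^{-1}\log\overline G_h$ and $r_h+\beta^{-1}\log\underline G_h$. The *optimistic action* maximizes $Q_h^+$. The *cautious policy* $\hat\pi$ maximizes $Q_h^-$.

**Uncertain states.** Given $(h,s)$, let $x=(s,a)$ with $a$ optimistic. Let $(P^+,u)$ attain (2) at $x$, and define the target
$$g=\frac{u}{M\overline G_h(x)}\wedge1.\tag{4}$$
All ties are broken by a fixed rule. We call $(h,s)$ *uncertain* if
$$\max_{P,P'\in\mathcal C_h}(P-P')\varphi(x)>\alpha\quad\text{for some }\varphi\in\{g,\ \rho_{h+1}g\}.\tag{5}$$

> **Algorithm 1: Certify$(h,s)$.** While $\rho_h(s)<1-z/2$, perform the following *round*.
>
> 1. Start a *rollout* at $(j,\tilde s)=(h,s)$.
> 2. If $(j,\tilde s)$ is uncertain, call Update$(j,\tilde s)$, recompute the brackets, and end the round.
> 3. Otherwise take the pair $x$ and target $g$ of $(j,\tilde s)$. Query $(j,x)$ repeatedly, accepting each answer $s'$ with probability $g(s')$, until one is accepted.
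> 4. If $j<H$, set $(j,\tilde s)\leftarrow(j+1,s')$ and go to 2. Otherwise go to 1.

The learner *aborts* if the rollouts of one round need more than $B$ queries, if a confidence set becomes empty, or if a $(D+1)$-th round would begin. Rounds are counted over all calls. After aborting, it makes no queries and acts arbitrarily.

We use Certify in two modes. In *plan-first* mode, the learner calls Certify$(1,s_1^k)$ and then follows $\hat\pi$ for the whole episode. In *replanning* mode, it calls Certify$(h,s_h^k)$ at every step and then takes the current cautious action.

The first update routine samples only the pair at which the rollout stopped. Let $d_E=\max\{1,\dim_E(\mathcal Z,\alpha)\}$.

> **Algorithm 2: Update$(h,s)$**, with $D=Hd_E$, $b=\alpha/(676d_E)$ and $n=\lceil(L+2)/b\rceil$.
>
> 1. Take the pair $x$ and target $g$ of $(h,s)$. Query $(h,x)$ $n$ times, and let $\hat P$ be the empirical distribution.
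> 2. Keep those $P\in\mathcal C_h$ with $|P\varphi(x)-\hat P\varphi|\le\sqrt{2b\,P\varphi^2(x)}+b$ for all $\varphi\in\{g,\ \rho_{h+1}g,\ g^2\}$.

The target $g^2$ is needed because the cap in (2) holds under $P^+$ and may fail under the true kernel. If it fails badly, that failure itself rules out $P^+$. A second routine, Algorithm 3, appears in Appendix E.

## 5 Main Results

### 5.1 Meta query bound

A call to Update is *accurate* if it removes no true kernel $P_h$ from its set $\mathcal C_h$.

**Condition 1.** Each call to Update makes at most $n$ queries and replaces the confidence sets by closed subsets. Moreover:

(i) given any history in which all calls were accurate, the next call is accurate with probability at least $1-e^{-L}$;

(ii) if the first $D$ calls are accurate, no state is uncertain after them.

**Theorem 1.** *Suppose Assumption 2 and Condition 1 hold, and $\varepsilon\le1/|\beta|$. In either mode, the learner makes at most $D(n+B)$ queries in total, over any number of episodes. With probability at least $1-\delta$, the following hold in every episode $k$.*

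*(a) If $\kappa^*\le\kappa$, then after Certify$(1,s_1^k)$,*
$$\big|\beta^{-1}\log\overline U_1(s_1^k)-V_1^*(s_1^k)\big|\le\varepsilon.$$

*(b) In plan-first mode, $\hat\pi$ is $\varepsilon$-optimal at $s_1^k$ if $\beta>0$ and $\kappa^*\le\kappa$, or if $\beta<0$ and $\kappa^{\rm all}\le\kappa$.*

*(c) In replanning mode, suppose $\beta<0$, $4\kappa^*\le\kappa$ and $\delta\le\frac z2e^{-|\beta|H}$. Then the return $R_k$ satisfies*
$$\frac1\beta\log\mathbb E\big[e^{\beta R_k}\mid\text{the history up to }s_1^k\big]\ge V_1^*(s_1^k)-\varepsilon,$$
*where the expectation includes the randomness of the queries.*

*(d) In plan-first mode, suppose $\beta>0$, with no assumption on $\kappa^*$. Let $\pi$ be any policy whose trajectory from $s_1^k$ under $\tilde P^\pi$ satisfies $\max_h\kappa_h^\pi(s_h,a_h)\le\kappa/(4H^2)$ with probability at least $1-z/4$. Then $V_1^{\hat\pi}(s_1^k)\ge V_1^\pi(s_1^k)-2\varepsilon$.*

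The proof is in Appendix C. Part (d) says that a risk-seeking learner needs no global assumption: it competes with every policy whose own tilted trajectories have small coefficients.

### 5.2 Query bounds for linear and general function approximation

**Theorem 2.** *Under Assumption 2, Algorithm 2 satisfies Condition 1. Hence, for $\varepsilon\le1/|\beta|$, the conclusions of Theorem 1 hold with a total number of queries*
$$N\lesssim\frac{d_E^2H^3\kappa}{\beta^2\varepsilon^2}\log\frac{3Hd_E}\delta.$$
*Under Assumption 1 this gives $N=\tilde O\big(d^2H^3\kappa/(\beta\varepsilon)^2\big)$.*

The proof is in Appendix D. The choice of $\delta$ in Theorem 1(c) adds $|\beta|H+\log(2/z)$ to the logarithm, so that case is also polynomial.

For example, consider a linear mixture MDP whose nonzero transition probabilities are at least $p$. Then $\tilde O(d^2H^3/(p\beta^2\varepsilon^2))$ queries give $\varepsilon$-optimal policies for either sign of $\beta$. With no restriction on the probabilities, one can take $\kappa=e^{|\beta|(H-1)}$.

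For linear MDPs (Jin et al., 2020), the dimension of $\mathcal Z$ can grow with $|\mathcal S|$. The next result only needs a bound for each target separately.

**Theorem 3.** *Suppose Assumption 2 holds and $\varepsilon\le1/|\beta|$. Let $d_0,m\ge1$ be integers such that, with $\alpha'=\alpha/(4(d_0+1)m)$,*
$$\sup_g\dim_E(\mathcal Pg,\alpha')\le d_0\qquad\text{and}\qquad m>d_0^2\log_2\big\lceil2m\sqrt{d_0}/\alpha'\big\rceil.\tag{6}$$
*Then Algorithm 3 satisfies Condition 1. The conclusions of Theorem 1 hold with a number of queries polynomial in $d_0$, $m$, $H$, $\kappa$, $1/(|\beta|\varepsilon)$ and $\log(1/\delta)$.*

The proof is in Appendix E. The second inequality in (6) holds for some $m\lesssim d_0^2\log(2d_0/\alpha)$. Suppose each $\mathcal Pg$ lies in a linear space of dimension $k$, which may depend on $g$. Then $d_0\lesssim k\log(2k/\alpha)$ suffices. This covers
$$P_h(s'\mid x)=\psi(x,s')^\top\theta_h+\phi(x)^\top\mu_h(s'),$$
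with known features $\psi,\phi$ and unknown $\theta_h,\mu_h$.

### 5.3 Lower bounds

Fix one initial state. A learner *solves* a family of MDPs if, on each member, it outputs an $\varepsilon$-optimal policy with probability at least $3/4$. Members of a family share their rewards and features.

**Theorem 4.** *Let $|\beta|\ge1$, $d\ge2$, $2\le\kappa\le e^{|\beta|(H-1)}$ and $\varepsilon\le1/(32|\beta|)$. There is a family satisfying Assumption 1 and $\kappa^{\rm all}\le\kappa$ such that solving it with at most $N$ sampled transitions requires*
$$N\gtrsim\frac{d^2H^3\kappa}{\beta^2\varepsilon^2\log^3\kappa}.$$
*This holds even if unvisited states may be queried.*

In this range, the minimax cost of policy learning is therefore $\tilde\Theta(d^2H^3\kappa/(\beta\varepsilon)^2)$.

**Theorem 5.** *Let $|\beta|\ge1$, $H\ge4$ and $\varepsilon=1/(2|\beta|)$. Each statement below holds for some family of two MDPs satisfying Assumption 1 with $d=2$.*

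*(a) For any $\kappa>1$: we have $\kappa^{\rm all}\le\kappa$, but solving the family without resets requires at least $\frac12\min\{\kappa,e^{|\beta|/2}\}^{H-3}$ episodes.*

*(b) For $\beta<0$: we have $\kappa^*=1$, but solving the family requires at least $\frac12(e^{|\beta|(H-2)}-1)$ sampled transitions, even with resets.*

Both theorems are proved in Appendix F. For $|\beta|\ge\log4$ and $\kappa=2$, part (a) requires $2^{H-4}$ episodes, while $\tilde O(H^3)$ queries suffice with resets. Part (b) shows that replanning cannot be dropped from Theorem 1(c).

## References

[MRF] Entropic risk-sensitive reinforcement learning: a meta regret framework with function approximation. Manuscript.

Ahamed, Borkar & Juneja (2006). Adaptive importance sampling technique for Markov chains using stochastic approximation. *Operations Research*.

Ayoub, Jia, Szepesvári, Wang & Yang (2020). Model-based reinforcement learning with value-targeted regression. arXiv:2006.01107.

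Bahrami, Mortensen & Talebi (2026). Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931.

Boucheron, Lugosi & Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cérou, Del Moral & Guyader (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.*

Chen, Zhang, Wang & Huang (2024). Provable risk-sensitive distributional reinforcement learning with general function approximation. arXiv:2402.18159.

Essakine & Vernade (2026). Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717.

Fei, Yang, Chen, Wang & Xie (2020). Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret. arXiv:2006.13827.

Fei, Yang & Wang (2021a). Risk-sensitive reinforcement learning with function approximation: a debiasing approach. *ICML*.

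Fei, Yang, Chen & Wang (2021b). Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. arXiv:2111.03947.

Guarniero, Johansen & Lee (2017). The iterated auxiliary particle filter. *JASA*.

Howard & Matheson (1972). Risk-sensitive Markov decision processes. *Management Science*.

Jin, Yang, Wang & Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.

Kahn & Harris (1951). Estimation of particle transmission by random sampling. *NBS Applied Mathematics Series*.

Li, Littman, Walsh & Strehl (2011). Knows what it knows: a framework for self-aware learning. *Machine Learning*.

Lu, Zhong, Zhang & Blanchet (2024). Distributionally robust reinforcement learning with interactive data collection. *NeurIPS*.

Mhammedi, Foster & Rakhlin (2024). The power of resets in online reinforcement learning. *NeurIPS*.

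Mortensen & Talebi (2025). Recursive entropic risk optimization in discounted MDPs: sample complexity bounds with a generative model. arXiv:2506.00286.

Russo & Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Shi & Chi (2024). Distributionally robust model-based offline reinforcement learning with near-optimal sample complexity. *JMLR*.

Wang, Liang, Kallus & Sun (2025). A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. *ICML*.

Xie, Chen, Wang & Yang (2020). Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*.

Yin, Hao, Abbasi-Yadkori, Lazić & Szepesvári (2022). Efficient local planning with linear function approximation. *ALT*.

Zanette & Brunskill (2019). Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*.

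Zhou, Gu & Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

## A Eluder Dimension and Standard Facts

A sequence $y_1,\dots,y_N$ is *$t$-independent* for a class $\mathcal F$ if, for every $i$, there are $f,f'\in\mathcal F$ with
$$\sum_{j<i}(f-f')^2(y_j)\le t^2\qquad\text{and}\qquad|f-f'|(y_i)>t.$$
The eluder dimension $\dim_E(\mathcal F,t)$ is the largest length of a sequence that is $t'$-independent for some $t'\ge t$.

**Fact 1** (Russo & Van Roy, 2013). A class of functions $\theta^\top\phi(y)$ in dimension $k$, with $\|\theta\|_2,\|\phi(y)\|_2\le\sqrt k$, has eluder dimension $\lesssim k\log(2k/t)$ at scales $t\le1$.

This applies to any class of $[0,1]$-valued functions on a finite set whose span has dimension $k$. To see this, choose $k$ points that maximize the absolute determinant of the evaluations of a basis, and let $\theta$ list the function's values there. Cramer's rule gives $\|\phi(y)\|_\infty\le1$.

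**Fact 2** (see Boucheron et al., 2013). Let $\hat P$ be the empirical distribution of $n$ independent draws from $P$.

- For a target $\varphi$, we have $|\hat P\varphi-P\varphi|\le\sqrt{2P\varphi^2\,t/n}+t/n$ with probability at least $1-2e^{-t}$.
- For a family of sets of VC dimension at most $2$, we have $\sup_E|\hat P(E)-P(E)|\lesssim\sqrt{(1+t)/n}$ with probability at least $1-e^{-t}$.

## B Preliminaries to Proofs

The first lemma shows that restricting (2) to truncations loses nothing.

**Lemma 1.** *Let $P\in\mathcal C_h$ and $0\le u\le\overline U_{h+1}$, with $Pu^2(x)\le\kappa[Pu(x)]^2$. Then $Pu(x)\le\overline G_h(x)$.*

*Proof.* By continuity, choose $\tau$ so that $w=\overline U_{h+1}\wedge\tau$ has $Pw(x)=Pu(x)$. We have $w\le\tau$ everywhere, and $w=\tau$ wherever $u>w$. Therefore
$$u^2\ge w^2+2w(u-w)\ge w^2+2\tau(u-w).$$
Taking expectations gives $Pw^2(x)\le Pu^2(x)$. So $(P,w)$ is feasible in (2). ∎

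We call the confidence sets *valid* if $P_h\in\mathcal C_h$ for all $h$.

**Lemma 2.** *Shrinking the confidence sets never increases $\overline U_h$. If the sets are valid, then for all $h$:*

*(i) $\underline U_h\le U_h^*$, and if $\beta>0$ then $\underline U_h\le U_h^{\hat\pi}$;*

*(ii) if $\kappa^*\le\kappa$, then $U_h^*\le\overline U_h$;*

*(iii) if $\beta<0$ and $\kappa^{\rm all}\le\kappa$, then $U_h^{\hat\pi}\le\overline U_h$.*

*Proof.* Each claim follows by backward induction from step $H+1$, using (1) and the monotonicity of $\operatorname{opt}$.

For the first claim, a maximizer of (2) for the smaller sets satisfies the hypotheses of Lemma 1 for the larger sets.

For (i), equation (3) gives $\underline G_h\le P_h\underline U_{h+1}$. When $\beta>0$, the cautious action attains $\underline U_h$.

For (ii), Lemma 1 with $P=P_h$ and $u=U_{h+1}^*$ gives $P_hU_{h+1}^*\le\overline G_h$.

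For (iii), use $u=U_{h+1}^{\hat\pi}$ instead. When $\beta<0$, the cautious action attains $\overline U_h$. ∎

The next lemma is the step that avoids the exponential factor. Along a rollout, the ratio $\rho$ loses only an additive $3\eta$ per step.

**Lemma 3.** *Suppose the sets are valid. Each query in Step 3 of Algorithm 1 is accepted with probability at least $1/(2M)$. If $\rho_h(s)<1-z/2$, then a rollout from $(h,s)$, run without the query limit, reaches an uncertain state with probability at least $H\eta$.*

*Proof.* Let $(j,\tilde s)$ be a state that is not uncertain, with associated $x,P^+,u,g$. All expectations below are at $x$.

The function $f=u/\overline G_j(x)$ satisfies $P^+f=1$ and $P^+f^2\le\kappa$. Since $Mg=f\wedge M\ge f-f^2/M$, we get $MP^+g\ge1-\eta$. Since (5) fails and $M\alpha=\eta$,
$$MP_jg\ge1-2\eta\ge\tfrac12.\tag{7}$$
This proves the first claim. The accepted state has law proportional to $P_j(\cdot\mid x)g$. We write $\tilde{\mathbb E}$ for expectation under this law.

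If $\beta>0$, the optimistic action attains the maximum defining $\overline U_j(\tilde s)$. If $\beta<0$, it attains the minimum defining $\underline U_j(\tilde s)$. In both cases
$$\rho_j(\tilde s)\ge\underline G_j(x)/\overline G_j(x).$$
Moreover,
$$\underline U_{j+1}=\rho_{j+1}\overline U_{j+1}\ge\rho_{j+1}u\ge M\overline G_j(x)\,\rho_{j+1}g.$$
Using (3), then the failure of (5), and then (7),
$$\begin{aligned}\rho_j(\tilde s)&\ge\min\Big\{1,\ M\min_{P\in\mathcal C_j}P(\rho_{j+1}g)\Big\}\\&\ge\min\big\{1,\ MP_jg\cdot\tilde{\mathbb E}\rho_{j+1}-\eta\big\}\ \ge\ \tilde{\mathbb E}\rho_{j+1}-3\eta.\end{aligned}$$

Let $p_j(\tilde s)$ be the probability that a rollout from $(j,\tilde s)$ meets no uncertain state, with $p_{H+1}=1$. It equals $0$ at uncertain states and $\tilde{\mathbb E}p_{j+1}$ elsewhere. Backward induction gives $\rho_j\ge p_j-3(H+1-j)\eta$. Since $z/2=4H\eta$, the hypothesis implies $p_h(s)\le1-H\eta$. ∎

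## C Proof of Theorem 1

There are at most $D$ rounds, each with at most $B+n$ queries. This gives the query bound.

**Failures.** A round *fails* if its rollouts exceed the query limit or its update is inaccurate. Consider a round with no earlier failure, so that the sets are valid. Let $T=\lceil L/(H\eta)\rceil\le2L/(H\eta)$.

By Lemma 3, the probability that $T$ rollouts meet no uncertain state is at most $e^{-L}$. These rollouts need at most $HT\le2L/\eta$ acceptances. The number of acceptances in $B$ queries dominates a binomial variable with mean $B/(2M)\ge8L/\eta$. By the Chernoff bound, it is at most $4L/\eta$ with probability at most $e^{-L/\eta}\le e^{-L}$. Together with Condition 1(i), the round fails with conditional probability at most $3e^{-L}=\delta/D$.

After $D$ rounds without failure, no state is uncertain, by Condition 1(ii). Lemma 3 then shows that no further round begins. So the learner aborts only after a failure, and
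$$\Pr(\text{some future round fails}\mid\text{any history between rounds with no failure})\le\delta.\tag{8}$$
We prove (a)–(d) on the event that no round fails.

For $0<z\le1$ we have
$$\frac1{1-z/2}+\frac z2\le1+z+\frac{z^2}2\le e^z.\tag{9}$$
Thus, when Certify$(h,s)$ returns,
$$\overline U_h(s)\le\frac{\underline U_h(s)}{1-z/2}\le e^z\,\underline U_h(s).\tag{10}$$

**Parts (a) and (b).** At $s_1^k$, Lemma 2 and (10) give $U_1^*\le\overline U_1\le e^zU_1^*$, which is (a). For (b), they give
$$U_1^{\hat\pi}\ge\underline U_1\ge e^{-z}U_1^*\quad(\beta>0),\qquad\qquad U_1^{\hat\pi}\le\overline U_1\le e^zU_1^*\quad(\beta<0).$$
Take logarithms and divide by $\beta$.

**Part (c).** Condition on a history up to $s_1^k$ that contains no failure, and drop the index $k$. Let $\mathcal F_h$ be the history when Certify$(h,s_h)$ ends. Let $I_h$ indicate that no failure has occurred by then. Let $\Psi_h$ be the value of $\overline U_h(s_h)$ at that time if $I_h=1$, and $0$ otherwise. Put $\Psi_{H+1}=I_H$. By (10) and Lemma 2(i),
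$$\Psi_h\le\frac{U_h^*(s_h)}{1-z/2}\le2U_h^*(s_h).\tag{11}$$

Suppose $I_h=1$. Using the brackets at time $\mathcal F_h$, define
$$u=\min\{\overline U_{h+1},\,2U_{h+1}^*\}.$$
Upper brackets never increase, so (11) gives $\Psi_{h+1}\le u(s_{h+1})$. Lemma 2(ii) gives $U_{h+1}^*\le u\le2U_{h+1}^*$. Hence
$$P_hu^2\le4\kappa^*(P_hU_{h+1}^*)^2\le\kappa(P_hu)^2,$$
and Lemma 1 gives $P_hu\le\overline G_h$. The cautious action attains $\overline U_h(s_h)$, so
$$e^{\beta r_h(s_h,a_h)}\,\mathbb E[\Psi_{h+1}\mid\mathcal F_h]\le\Psi_h.$$
This inequality also holds when $I_h=0$. Iterating it gives
$$\mathbb E[I_He^{\beta R}]\le\mathbb E\Psi_1\le\frac{U_1^*(s_1)}{1-z/2}.$$

On $\{I_H=0\}$ we use $e^{\beta R}\le1$. By (8), this event has probability at most $\delta\le\frac z2U_1^*(s_1)$. Now (9) gives $\mathbb Ee^{\beta R}\le e^zU_1^*(s_1)$, which is (c).

**Part (d).** Let $w_h(s)$ be the probability, under $\pi$ and $\tilde P^\pi$ from $(h,s)$, that $\kappa_j^\pi(s_j,a_j)\le\kappa/(4H^2)$ for all $j\ge h$. Put $w_{H+1}=1$, and define
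$$t_h=\frac{H+1-h}{2H},\qquad F_h(w)=\frac{(w-t_h)_+}{1-t_h}.$$
On $[0,1]$ these functions are convex and satisfy $0\le F_h\le F_{h+1}\le1$.

We claim that $\overline U_h\ge F_h(w_h)U_h^\pi$. This is an equality at step $H+1$, and it is trivial where $w_h(s)\le t_h$. Suppose $w_h(s)>t_h$, and let $x=(s,\pi_h(s))$. Then $\kappa_h^\pi(x)\le\kappa/(4H^2)$ and $w_h(s)=\tilde P_h^\pi w_{h+1}(x)$.

By induction, $u=F_{h+1}(w_{h+1})U_{h+1}^\pi$ is at most $\overline U_{h+1}$. Jensen's inequality gives
$$\frac{P_hu(x)}{P_hU_{h+1}^\pi(x)}\ge F_{h+1}(w_h(s))\ge\max\Big\{F_h(w_h(s)),\frac1{2H}\Big\}.$$
Since $u\le U_{h+1}^\pi$,
$$P_hu^2(x)\le\frac\kappa{4H^2}[P_hU_{h+1}^\pi(x)]^2\le\kappa[P_hu(x)]^2.$$
Lemma 1 gives $\overline G_h(x)\ge F_h(w_h(s))\,P_hU_{h+1}^\pi(x)$, which proves the claim.

At $s_1^k$ we have $F_1(w_1)\ge1-z/2\ge e^{-z}$. Therefore
$$U_1^{\hat\pi}\ge\underline U_1\ge e^{-z}\overline U_1\ge e^{-2z}U_1^\pi.\qquad∎$$

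## D Proof of Theorem 2

By Fact 2, the true kernel violates one of the three constraints with probability at most $6e^{-(L+2)}\le e^{-L}$. This is Condition 1(i).

For (ii), suppose all calls so far were accurate, and let $(h,s)$ be uncertain. Write $v=P_hg^2(x)$. We attach to this state a *witness*: a target $\varphi$ on which two members of the current set $\mathcal C_h$ differ by more than $\alpha$ at $x$.

- If $v\le4\alpha$, let $\varphi$ be a target satisfying (5).
- If $v>4\alpha$, let $\varphi=(4\alpha/v)g^2$. By (2) and (4), $P^+g^2(x)\le\kappa/M^2=\alpha$. Hence $(P_h-P^+)\varphi(x)\ge3\alpha$.

We claim that after an accurate call at $(h,s)$, every surviving $P$ satisfies
$$|(P-P_h)\varphi(x)|\le\frac\alpha{2\sqrt{d_E}}.\tag{12}$$

Let $v'=Pg^2(x)$. Each of the three tested targets $f$ is at most $g$, and both $P$ and $P_h$ pass its test. So
$$|(P-P_h)f(x)|\le\sqrt{2b}\,(\sqrt{v'}+\sqrt v)+2b.\tag{13}$$
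Taking $f=g^2$ gives $(\sqrt{v'}-\sqrt v-\sqrt{2b})(\sqrt{v'}+\sqrt v)\le2b$. This forces $\sqrt{v'}\le\sqrt v+3\sqrt b$. The right side of (13) is therefore at most $3\sqrt{bv}+7b$.

If $v\le4\alpha$, this is at most $6\sqrt{b\alpha}+7b$. If $v>4\alpha$, the same bound holds after multiplying by $4\alpha/v$. In both cases
$$|(P-P_h)\varphi(x)|\le13\sqrt{b\alpha}=\frac{\alpha}{2\sqrt{d_E}},$$
which proves (12).

Suppose a state at step $h$ is uncertain after $d_E$ calls at that step. Let $(x_i,\varphi_i)$, for $i\le d_E+1$, be the pairs and witnesses of those calls and of that state. For each $i$, two kernels differ by more than $\alpha$ at $(x_i,\varphi_i)$. By (12), they differ by at most $\alpha/\sqrt{d_E}$ at each earlier element. The sequence is thus $\alpha$-independent for $\mathcal Z$, a contradiction.

So each step receives at most $d_E$ calls, and it has no uncertain state after that many. This is Condition 1(ii) with $D=Hd_E$.

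Finally, $D(n+B)\lesssim Hd_E^2L/\alpha$, and $1/\alpha=64H^2\kappa/z^2$. Under Assumption 1, take $\mathcal P$ to be all kernels $\psi^\top\theta$ with $\|\theta\|_2\le\sqrt d$. Fact 1 gives $d_E\lesssim d\log(2d/\alpha)$. ∎

## E Proof of Theorem 3

Set $\xi=\alpha'/\sqrt{d_0}$, $D=H(d_0+1)^2m$ and $n'=\lceil CL/\xi^2\rceil$, where $C$ is a large universal constant. For each step $j$, keep a list $X_j$ of pairs and a list $\Phi_j$ of targets. Both are initially empty.

> **Algorithm 3: Update$(h,s)$.**
>
> 1. Add the pair $x$ of $(h,s)$ to $X_h$. Add a target satisfying (5) to $\Phi_h$.
> 2. For $j=H,\dots,1$:
>    - Recompute the brackets at step $j+1$, and put $g_\tau=(\overline U_{j+1}/\tau)\wedge1$.
>    - At each $x'\in X_j$, make $n'$ fresh queries, with empirical distribution $\hat P_{x'}$.
>    - Keep those $P\in\mathcal C_j$ with $|P\varphi(x')-\hat P_{x'}\varphi|\le\xi/2$ for all $x'\in X_j$ and all $\varphi\in\Phi_j\cup\{g_\tau,\ \rho_{j+1}g_\tau:\tau>0\}$.

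A call makes at most $n=Dn'$ queries. The functions $g_\tau$ and $\rho_{j+1}g_\tau$ are averages of indicators of the sets $\{\overline U_{j+1}>t,\ \rho_{j+1}>t'\}$. This family has VC dimension at most $2$, and it is fixed before the samples at step $j$ are drawn. Fact 2 and a union bound over at most $D$ pairs and $D$ listed targets give Condition 1(i), since $L\ge\log(3D)$.

To count the calls, we combine their different targets into one.

**Lemma 4.** *Assume (6). For $i\le N$, let $\Delta_i$ be a difference of two members of $\mathcal P$, let $x_i$ be a pair, and let $\varphi_i$ be a target. Suppose*
$$|\Delta_i\varphi_i(x_i)|>\alpha,\qquad|\Delta_i\varphi_l(x_j)|\le\xi\quad\text{for all }j<i,\ l\le i.\tag{14}$$
*Then $N\le(d_0+1)^2m$.*

*Proof.* Go through the indices in order. If some earlier *new* index $l$ has $|\Delta_i\varphi_l(x_i)|>\alpha'$, assign $i$ to one such $l$. Otherwise call $i$ new.

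If $d_0+1$ indices were assigned to the same $l$, their pairs would be $\alpha'$-independent for $\mathcal P\varphi_l$, because $d_0\xi^2=\alpha'^2$. So at most $d_0$ indices are assigned to each new index. It remains to show that there are fewer than $k=(d_0+1)m$ new indices.

Suppose not, and split the first $k$ new indices into $d_0+1$ consecutive groups of size $m$. For $t=1,\dots,d_0+1$ in turn, we choose a combination $u_t=\sum_lc_l\varphi_l$ over group $t$, with $c_l\in\{0,\pm1\}$ not all zero. Let $i_t$ be its largest index with $c_l\ne0$. We require
$$|\Delta_{i_p}u_t(x_{i_q})|\le\xi\quad\text{for all }q\le p<t.\tag{15}$$

Such a choice exists. Condition (15) involves at most $d_0^2$ linear functionals. On the $2^m$ subset sums of the group, each takes values in $[-m,m]$. By (6), $2^m>\lceil2m/\xi\rceil^{d_0^2}$. So two distinct subsets have sums that agree within $\xi$ under all these functionals. Let $u_t$ be their difference.

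Put $u=\sum_tu_t$ and consider $\Delta_{i_p}u(x_{i_q})$ for $q\le p$. By (15), the groups $t>p$ contribute at most $d_0\xi$. The groups $t\le p$ involve only indices $l\le i_p$.

- If $q<p$, each such index contributes at most $\xi$, by (14). The total is at most $2k\xi=\alpha/(2\sqrt{d_0})$ in absolute value.
- If $q=p$, the index $i_p$ contributes more than $\alpha$ in absolute value. Every other such index contributes at most $\alpha'$, because $i_p$ is new. The total exceeds $\alpha-2k\alpha'=\alpha/2$ in absolute value.

The function $\varphi=\frac12+\frac u{2k}$ is a target, and each $\Delta_i$ vanishes on constants. Hence $x_{i_1},\dots,x_{i_{d_0+1}}$ is independent for $\mathcal P\varphi$ at scale $\alpha/(4k)=\alpha'$. This contradicts (6). ∎

Every target (4) equals $cg_\tau$ for some $c\in(0,1]$ and $\tau>0$. The most recent update therefore constrains both targets in (5), and all listed targets, at all listed pairs. So the calls at step $h$, followed by any state that is currently uncertain at step $h$, give a sequence satisfying (14). Lemma 4 bounds its length by $D/H$, which proves Condition 1(ii).

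The total number of queries is at most $D(Dn'+B)$, which is polynomial in the stated parameters. ∎

## F Proofs of the Lower Bounds

We specify rewards through *weights* $\lambda_h(s)\in[0,|\beta|]$. Put $r_h=\lambda_h/\beta$ if $\beta>0$, and $r_h=1+\lambda_h/\beta$ if $\beta<0$. Up to a factor that depends only on $h$,
$$U_h^\pi(s)=\mathbb E^\pi\Big[\exp\sum_{j\ge h}\lambda_j(s_j)\,\Big|\,s_h=s\Big].$$
Weights that are not specified are zero.

### F.1 Proof of Theorem 4

Set
$$k=d-1,\qquad\ell=\Big\lceil\frac{\log\kappa}{|\beta|}\Big\rceil,\qquad J=\Big\lfloor\frac H{\ell+1}\Big\rfloor,\qquad\gamma=\frac{16z}{Jk}.$$
The hypotheses give $J\ge1$, $J\ge H/(8\log\kappa)$ and $\gamma k\le1/2$.

**Construction.** The actions are $\{\pm1\}^k$. An episode starts in a state $s_\circ$ and contains $J$ blocks of $\ell+1$ steps. Block $j$ has an unknown parameter $\omega_j\in\{\pm1\}^k$. At its first step, action $a$ in $s_\circ$ enters a *hot* path with probability
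$$p_j(a)=\frac{1+\gamma\langle a,\omega_j\rangle}\kappa\in\Big[\frac1{2\kappa},\frac34\Big],$$
and a *cold* path otherwise. Both paths have $\ell$ states and return deterministically to $s_\circ$. During the $J$ blocks, each hot state has weight $(\log\kappa)/\ell$.

Let $\psi_0$ be the kernel obtained with $\gamma=0$. For $1\le i\le k$, let $\psi_i(s_\circ,a,\cdot)$ put mass $\gamma a_i/\kappa$ on the first hot state and the opposite mass on the first cold state. Let $\psi_i$ vanish elsewhere. Take $\theta_h=(1,\omega_j)$ at the first step of block $j$, and $\theta_h=(1,0)$ at other steps. Then Assumption 1 holds.

Under any policy, the exponential values of the two paths differ by a factor of at most $\kappa$. Hence $\kappa^{\rm all}\le\kappa$.

**A good policy recovers most signs.** If $\pi$ plays $a_j$ in block $j$, then up to an additive constant,
$$\log U_1^\pi(s_\circ)=\sum_{j\le J}\log\Big(1+\big(1-\tfrac1\kappa\big)\big(1+\gamma\langle a_j,\omega_j\rangle\big)\Big).$$
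As a function of $\gamma\langle a_j,\omega_j\rangle\in[-\frac12,\frac12]$, each summand has derivative at least $1/4$.

Let $\hat\omega_j=\operatorname{sign}(\beta)a_j$. Each coordinate in which $\hat\omega$ differs from $\omega$ costs at least $\gamma/(2|\beta|)$ in value. An $\varepsilon$-optimal policy thus has at most $2z/\gamma=Jk/8$ wrong coordinates. A learner that solves the family has an expected fraction of wrong coordinates of at most $\frac18+\frac14=\frac38$.

**Information bound.** Compare the law of the interaction under $\omega$ with its law after one coordinate is flipped. The two error probabilities for that coordinate sum to at least one minus the total variation distance. So the distance, averaged over $\omega$ and the coordinate, is at least $1/4$.

Flipping a coordinate of $\omega_j$ affects only samples from $s_\circ$ at the first step of block $j$. Each such sample contributes a Kullback–Leibler divergence of at most
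$$\frac{(2\gamma/\kappa)^2}{\frac1{2\kappa}\cdot\frac14}=\frac{32\gamma^2}\kappa.$$
By the chain rule, the average divergence is at most $32\gamma^2N/(\kappa J)$. Pinsker's and Jensen's inequalities give $\frac1{16}\le16\gamma^2N/(\kappa J)$. Therefore
$$N\ge\frac{\kappa J^3k^2}{2^{16}z^2}\gtrsim\frac{d^2H^3\kappa}{\beta^2\varepsilon^2\log^3\kappa}.\qquad∎$$

### F.2 Proof of Theorem 5

In both parts, MDP $\omega\in\{1,2\}$ uses one kernel $P^\omega$ at all steps. Assumption 1 holds with $\psi=(P^1,P^2)$. In each construction, no policy is $\varepsilon$-optimal in both MDPs. So if the two interactions can be coupled to agree with probability at least $1-t$, solving the family requires $t\ge1/2$.

**Part (a).** Let $q=\max\{1/\kappa,e^{-|\beta|/2}\}$ and $T=H-3$. The MDP is as follows.

- At the initial state, action $i\in\{1,2\}$ leads to $c_{i,0}$. Later actions have no effect.
- For $t<T$, state $c_{i,t}$ moves to $c_{i,t+1}$ with probability $q$, and otherwise to an absorbing state $o$.
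- State $c_{i,T}$ moves to a state $o'$ if $i=\omega$, and to $o$ otherwise. State $o'$ moves to $o$.
- The states $c_{i,t}$ with $t\ge1$ have weight $2\log(1/q)$. State $o'$ has weight $1$.

In every random transition, the successor reached with probability $q$ has the larger exponential value. Hence $\kappa^{\rm all}\le1/q\le\kappa$.

Let $G_t$ be the expected exponential of the weight collected after $c_{i,t}$. Then $G_T=e$ if $i=\omega$, and $G_T=1$ otherwise. Also $G_t=q^{-1}G_{t+1}+1-q$, so
$$G_0=q^{-T}(G_T+q)-q.$$
The two values of $G_0$ have ratio at least $(e+q)/(1+q)>e^{1/2}$. The wrong first action therefore loses more than $\varepsilon$, and the right one depends on $\omega$.

The two interactions agree until an episode reaches some $c_{i,T}$. In $K$ episodes without resets, this has probability at most $Kq^T$. Thus $K\ge q^{-T}/2$.

**Part (b).** Let $p=1/(e^{|\beta|(H-2)}-1)$. The initial state moves to a *hidden* state with probability $p$, and otherwise to an absorbing *safe* state. At the hidden state, action $\omega$ leads to the safe state. The other action leads to an absorbing state of weight $|\beta|$.

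The hidden and safe states have equal optimal values at every step. All other transitions are deterministic. Hence $\kappa^*=1$.

A policy that takes the wrong action at the hidden state has
$$U_1^\pi/U_1^*=1-p+pe^{|\beta|(H-2)}=2,$$
so it loses $(\log2)/|\beta|>\varepsilon$. The two interactions agree until the hidden state is observed. Even with resets, this has probability at most $Np$ in $N$ sampled transitions. Thus $N\ge1/(2p)$. ∎
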